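# A short drift analysis of the (1+1) evolutionary algorithm on linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof that the (1+1) evolutionary algorithm with mutation probability $1/n$ maximises any linear function of $n$ bits with positive weights in $O(n\ln n)$ generations on average, from any initial string. Firstly, the run is divided into twelve stages, and the distance in each stage is the fitness gap with its weights cut off at one threshold. Then the drift is estimated from single-bit flips and one union bound. Finally, the same estimate is applied to mutation probability $c/n$ with fixed $c>0$, where a short addition recovers the known upper bound $(1+o(1))(e^c/c)\,n\ln n$.

**Key words:** algorithm analysis, drift analysis, evolutionary computation, first hitting time, linear functions

## 1. Introduction

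A basic result on evolutionary algorithms (EAs) is that the (1+1) EA with mutation probability $1/n$ optimises linear functions in mean time $O(n\ln n)$. It was first proved by Droste et al. (2002). Its proof by drift analysis, for arbitrary positive weights and any initial string, is the main result of He and Yao (2004, Theorem 2). Later work shortened the argument (Doerr et al., 2012a), determined the constant (Jägersküpper, 2008; Witt, 2013) and treated other mutation probabilities (Doerr and Goldberg, 2013; Witt, 2013; Lengler and Steger, 2018).

The simplest earlier proof known to us is that of Doerr et al. (2012a), which Kötzing (2024) presents for distinct weights. It gives the bit with the $i$-th smallest weight the distance $1+i/n$. It then separates accepted mutations according to whether they correct no bit, one bit or several bits, and divides the one-bit case again. It needs flip probabilities conditional on acceptance, and it ends by balancing two arithmetic sums.

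This paper gives a proof which needs none of these steps. The fitness gap itself never increases, and its only defect as a distance is that its range may be huge. We therefore cut the weights off at a threshold. The resulting distance can increase only when a zero-valued bit with a cut-off weight flips, and a union bound shows that this costs little. Once the distance is below 1, another twelfth of the bits is correct for ever, and the threshold is moved.

Several ingredients are borrowed:

- Multiplicative drift is due to Doerr et al. (2012a).
- Distances which copy the weights in some ranges and damp them in others were introduced by Doerr and Goldberg (2013), who also combined them with a constant number of fitness levels. Their construction uses miniblocks, long and short blocks, and two regimes.
- Witt (2013) caps the weights recursively by a geometric sequence and conditions on the heaviest corrected bit. His proof also uses the fact that selection controls the distance wherever it is proportional to the weights.
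- Fixing bits block by block is familiar for the particular weights $2^{n-i}$ (Droste et al., 2002; Belder et al., 2026).

The last three are the closest work. What appears to be new is the use of a single constant cap per stage, with the stages placed at equally spaced positions whatever the weights are.

Section 2 sets out the model and Section 3 states the drift condition. Section 4 gives the main result, Section 5 treats general mutation probabilities, and Section 6 discusses the method. The appendix contains the proofs, which rely on no cited result.

## 2. Mathematical model of the (1+1) EA

Let $S=\{0,1\}^n$ with $n\ge2$; the case $n=1$ is trivial. The function to be maximised is

$$f(x)=w_0+\sum_{i=1}^n w_is_i,\qquad x=(s_1\cdots s_n)\in S, \tag{1}$$

where $w_1\ge\cdots\ge w_n>0$. Given a mutation probability $0<p<1$, the EA obtains $\xi_{t+1}$ from $\xi_t$ in two steps.

**Mutation:** The bits of $\xi_t$ are flipped independently, each with probability $p$.

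**Selection:** The offspring becomes $\xi_{t+1}$ if it is fitter than $\xi_t$. Otherwise $\xi_{t+1}=\xi_t$.

Everything below holds unchanged if offspring of equal fitness are accepted too. In both versions $\{\xi_t\}$ is a homogeneous Markov chain. Its first hitting time to the optimum is $\tau=\min\{t\ge0;\ \xi_t=(1\cdots1)\}$.

Denote by $Z(x)$ the set of positions of the zero-valued bits of $x$. For a set $J$ of positions, write $w(J)=\sum_{i\in J}w_i$. Then $w(Z(x))=f(1\cdots1)-f(x)$ is the *fitness gap*, which never increases during a run. The probability that a mutation flips one given bit and no other is

$$\delta=p(1-p)^{n-1}.$$

## 3. Drift analysis for mean first hitting times

We use the following form of multiplicative drift. Its proof follows Doerr and Goldberg (2013).

**LEMMA 1.** *Let $G\subseteq S$ be a set which the chain cannot leave, and let $H\subseteq S$. Let $V:G\to[0,M]$, where $M\ge1$, and let $0<\rho\le1$. Suppose that for every $x\in G$,*

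1. *$V(x)<1$ implies $x\in H$, and*
2. *$\mathbf E[V(\xi_t)-V(\xi_{t+1})\mid\xi_t=x]\ge\rho V(x)$.*

*Then, from any state in $G$, the mean first hitting time to $H$ is at most $(2+\ln M)/\rho$.*

## 4. Drift analysis for linear functions

### 4.1. *Levels and distance functions*

Fix a positive integer $K$. It is both the number of stages and the cap, and the main result takes $K=12$. Put $k_r=\lceil rn/K\rceil$ for $r=0,\cdots,K$, and define the levels

$$L_0=S,\qquad L_r=\{x;\ w(Z(x))<w_{k_r}\},\quad r=1,\cdots,K.$$

The chain never leaves a level. Every string in $L_r$ begins with $k_r$ ones, so $L_K$ consists of the optimum alone.

For stage $r\in\{1,\cdots,K\}$, define

$$v_r(J)=\sum_{i\in J}\min\left\{\frac{w_i}{w_{k_r}},\,K\right\},\qquad V_r(x)=v_r(Z(x)). \tag{2}$$

Call position $i$ *capped* if its term in (2) equals $K$. If $v_r(J)<1$, then $J$ has no capped position, and so

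$$v_r(J)<1\quad\text{implies}\quad w(J)<w_{k_r}. \tag{3}$$

Fewer than $n/K$ positions lie strictly between $k_{r-1}$ and $k_r$, and each has a term of at most $K$. Each position from $k_r$ onwards has a term of at most 1. Hence

$$v_r(\{i;\ i>k_{r-1}\})\le 2n. \tag{4}$$

### 4.2. *Analysis of the (1+1) EA*

A single estimate serves for all stages.

**LEMMA 2.** *For $r=1,\cdots,K$ and every $x\in L_{r-1}$,*

$$\mathbf E[V_r(\xi_t)-V_r(\xi_{t+1})\mid\xi_t=x]\ge\left(\delta-\frac{2np^2}{K}\right)V_r(x). \tag{5}$$

Taking $K=12$ gives Theorem 2 of He and Yao (2004) with an explicit constant.

**THEOREM 1.** *Let $p=1/n$. For every function (1) and every initial string,*

$$\mathbf E[\tau\mid\xi_0]\le72\,n\,(2+\ln 2n)=O(n\ln n). \tag{6}$$

## 5. Drift analysis for general mutation probabilities

Nothing in this section is needed for Theorem 1. The negative term in (5) can be made as small as we wish by increasing $K$, so the proof does not depend on the choice $p=1/n$.

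**THEOREM 2.** *Let $0<p<1$ and $K=\lceil4np^2/\delta\rceil$. For every function (1) and every initial string,*

$$\mathbf E[\tau\mid\xi_0]\le\frac{2K(2+\ln2n)}{\delta}. \tag{7}$$

*In particular, the mean time is $O(n\ln n)$ if $p=c/n$ for a constant $c>0$.*

The last statement is the upper bound of Doerr and Goldberg (2013). The factor $K$ in (7) arises because the stages are timed one after another. Adding the $K$ distances together instead gives the leading constant of Witt (2013), who also showed that it is best possible.

**THEOREM 3.** *Let $p=c/n$ for a constant $c>0$. As $n\to\infty$, uniformly over all functions (1) and all initial strings,*

$$\mathbf E[\tau\mid\xi_0]\le(1+o(1))\frac{e^c}{c}\,n\ln n. \tag{8}$$

## 6. Conclusions and discussions

The $O(n\ln n)$ bound follows from two observations: (i) a capped fitness gap can increase only when a capped zero-valued bit flips; and (ii) a bit which outweighs the whole gap is correct for ever. Selection enters the estimate of the negative drift only through a deterministic inequality. The expectation is then taken over the mutation alone, where the bits are independent. Equal weights and ties in fitness need no separate treatment.

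The bounds themselves are known, and the contribution is their proof. The price of its simplicity is a division into stages and a larger constant in (6) than the $4e$ which the simple proof of Doerr et al. (2012a) gives. In return, it covers every mutation probability $c/n$, whereas linear distances which depend only on the order of the weights fail for large $c$ (Doerr et al., 2012b). Theorem 3 restores the leading constant, though not the $O(n)$ error term which Witt (2013) gives for $p=1/n$.

## Appendix

**Proof of Lemma 1.**

Let $\sigma$ be the first hitting time to $H$. Condition 2 gives $\mathbf E[V(\xi_t)]\le M(1-\rho)^t$ by induction. By Condition 1 and Markov's inequality,

$$\mathbf P(\sigma>t)\le\mathbf P(V(\xi_t)\ge1)\le M(1-\rho)^t.$$

For $T=\lceil(\ln M)/\rho\rceil$ we have $M(1-\rho)^T\le1$. Thus

$$\mathbf E[\sigma]=\sum_{t\ge0}\mathbf P(\sigma>t)\le T+\frac1\rho\le\frac{2+\ln M}{\rho}.\qquad\square$$

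**Proof of Lemma 2.**

Let $\xi_t=x\in L_{r-1}$. Denote by $A$ the set of zero-valued bits which the mutation flips, and by $B$ the set of one-valued bits which it flips. These two random sets are independent. Put $\Delta=V_r(\xi_t)-V_r(\xi_{t+1})$. Then $\Delta=v_r(A)-v_r(B)$ if the offspring is accepted, and $\Delta=0$ if not. Write $\Delta^+=\max\{\Delta,0\}$ and $\Delta^-=\max\{-\Delta,0\}$.

*Positive drift.* Each zero-valued bit flips alone with probability $\delta$, and such an offspring is accepted. So

$$\mathbf E[\Delta^+]\ge\delta V_r(x). \tag{9}$$

*Negative drift.* Let $C$ be the event that $A$ contains a capped position. An accepted offspring satisfies $w(B)\le w(A)$. If $C$ does not occur, this gives

$$v_r(B)\le\frac{w(B)}{w_{k_r}}\le\frac{w(A)}{w_{k_r}}=v_r(A),$$

and the distance does not increase. Moreover, an accepted offspring stays in $L_{r-1}$, so its set $B$ equals $B'=\{i\in B;\ i>k_{r-1}\}$. Therefore every outcome of the mutation satisfies

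$$\Delta^-\le\mathbf 1_C\;v_r(B'). \tag{10}$$

The string $x$ has at most $V_r(x)/K$ capped zero-valued bits, so $\mathbf P(C)\le pV_r(x)/K$. By (4), $\mathbf E[v_r(B')]\le2np$. The two factors in (10) are independent, whence

$$\mathbf E[\Delta^-]\le\frac{2np^2}{K}V_r(x). \tag{11}$$

Subtracting (11) from (9) gives (5). $\square$

**Proof of Theorem 1.**

Take $K=12$. Since $\delta\ge1/(en)>1/(3n)$, the factor in (5) is at least $1/(6n)$. On $L_{r-1}$ we have $V_r\le2n$ by (4), and $V_r(x)<1$ implies $x\in L_r$ by (3). By Lemma 1, the mean time to reach $L_r$ from any state in $L_{r-1}$ is at most $6n(2+\ln2n)$. By the strong Markov property, these bounds may be added over $r=1,\cdots,12$, which gives (6). $\square$

**Proof of Theorem 2.**

With the stated $K$, the factor in (5) is at least $\delta/2$. As in the previous proof, each of the $K$ stages takes mean time at most $2(2+\ln2n)/\delta$. For $p=c/n$ we have $\delta=(1+o(1))ce^{-c}/n$, and hence $K=O(1)$. $\square$

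**Proof of Theorem 3.**

Firstly, we extend Lemma 2 to every $x\in S$. The assumption $x\in L_{r-1}$ was used only to show that an accepted offspring has $B=B'$, which is automatic for $r=1$. Suppose that $r\ge2$ and that an accepted offspring has $B\ne B'$. Then $w(A)\ge w(B)\ge w_{k_{r-1}}$, so $v_{r-1}(A)\ge1$ by (3). Setting $v_0=0$ and $V_0=0$, we can therefore replace (10) by

$$\Delta^-\le\mathbf 1_C\;v_r(B')+v_{r-1}(A)\,v_r(B).$$

By independence, the new term has mean at most $pV_{r-1}(x)\cdot pKn$. So for all $x\in S$ and $r=1,\cdots,K$,

$$\mathbf E[V_r(\xi_t)-V_r(\xi_{t+1})\mid\xi_t=x]\ge\left(\delta-\frac{2np^2}{K}\right)V_r(x)-Knp^2V_{r-1}(x). \tag{12}$$

Secondly, define

$$V(x)=\sum_{r=1}^K K^{2(K-r)}V_r(x).$$

Multiply (12) by $K^{2(K-r)}$ and sum over $r$. The coefficient of $V_{r-1}$ in $V$ is $K^2$ times that of $V_r$, so the last terms add up to at most $(np^2/K)V(x)$. Hence $V$ satisfies Condition 2 of Lemma 1 on $S$ with

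$$\rho=\delta-\frac{3np^2}{K}.$$

Each $V_r$ is at most $Kn$, so $V\le nK^{2K}$. If $V(x)<1$, then $V_K(x)<1$, and $x$ is optimal by (3).

Finally, take $K=\lceil\sqrt{\ln n}\,\rceil$. Then $\rho=(1+o(1))ce^{-c}/n$, which lies in $(0,1]$ for large $n$. Lemma 1 gives

$$\mathbf E[\tau\mid\xi_0]\le\frac{2+\ln n+2K\ln K}{\rho}=(1+o(1))\frac{e^c}{c}\,n\ln n.\qquad\square$$
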